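# A MINIMUM-CUT RATE FOR RANDOMIZED EVENT-TRIGGERED RESOURCE ALLOCATION, NEAR-OPTIMAL AMONG SPAN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We study resource allocation among $N$ agents on a connected undirected graph. The costs are $\omega$-strongly convex with $\theta$-Lipschitz gradients, and $\kappa=\theta/\omega\ge2$. Per unit time and on average, link $e$ may carry $c_e$ delay-free messages and agent $i$ may measure its gradient $\nu_i$ times. Let $\Gamma$ be the smallest of the numbers $\nu_i/\sqrt\kappa$ and $c(\partial S)/(1+\sqrt{\kappa|S|/N})$, where $c(\partial S)$ is the total budget of the links leaving a nonempty set $S$ of at most $N/2$ agents. We give a randomized event-triggered algorithm, designed offline from the graph and these constants, that respects all budgets and is free of Zeno behavior. It converges in mean square with an exponent of order $\Gamma/\ln^4N$. Conversely, an algorithm that forms its vectors by linear combinations cannot guarantee a dimension-free exponent above $O(\Gamma\ln N)$, whatever its triggering rules.

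Keywords: distributed optimization, event-triggered strategy, resource allocation, minimum cut, variance reduction

Classification: 90C25, 93A14, 68W15

## 1. INTRODUCTION

Agents that share a resource over a network pay for the messages they send and for the gradients they measure. Yu, Deng, Zhou and Zeng [19] added a trigger for each of these actions to the dynamics of [18]. Their Theorem 3.4 asserts exponential convergence without Zeno behavior, for smooth strongly convex costs on a connected undirected graph. It does not say how fast one can converge with a given frequency of events. Later event-triggered work treats unbalanced digraphs [16] and dynamic triggers with switching topologies [9].

The best quantitative bounds that we know come from time-triggered methods. Let $\chi$ be the condition number of the graph Laplacian. The algorithm of Yarmoshik et al. [17] reduces the error by a constant factor with $O(\sqrt\kappa)$ measurements per agent and $O(\sqrt{\kappa\chi})$ communication rounds; see also [12]. Matching lower bounds for coupled constraints and for consensus [17, 15] count rounds, and a round uses every link. Randomization can save messages. Accelerated variance reduction [1], applied to the dual problem, needs $O(N+\sqrt{N\kappa})$ messages in total when a server is adjacent to all agents. For consensus problems on general graphs, token methods [7] and randomized pairwise gossip [11] have rates expressed through spectral quantities.

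Here we determine the best exponent, up to powers of $\ln N$, for every graph and every assignment of average event frequencies. The contributions are as follows.

(i) Under the assumptions of [19], a randomized algorithm converges with exponent $\Gamma/(C\ln^4N)$, where $\Gamma$ is the cut quantity (2). It respects the budgets of all links and agents at once. On a square grid it reduces the error by a constant factor with $O((N+\sqrt{N\kappa})\ln^4N)$ messages, whereas the bound of [17] gives $O(N^{3/2}\sqrt\kappa)$.

(ii) No span algorithm, in the sense of Section 2.2, has a dimension-free exponent above $C\Gamma\ln N$. This holds even if its triggers see the state of the whole network. The gap between (i) and (ii) does not depend on $\kappa$.

Several tools are borrowed. The outer loop is a strongly convex form of the accelerated proximal extragradient method [10]. The price loop uses the momentum toward randomly refreshed anchors of [1, 8], and anchors on several time scales appear in [20]. The routing trees are those of Räcke [14], and cut bounds are paired with metric embeddings in [4]. The lower bound adapts the chains of [13, 2]. The main new ingredient is an estimator that contacts a subtree of $j$ agents with probability about $\sqrt{j/N}$ and still permits acceleration.

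Section 2 formulates the problem. Section 3 gives the algorithm and proves both bounds. Section 4 evaluates them on examples, and Section 5 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm and $\mathbb E$ is expectation. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, which may change from line to line.

## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and link weights $c_e>0$. For $S\subset\mathcal V$, let $\partial S$ be the set of links with exactly one end in $S$, and put $c(\partial S)=\sum_{e\in\partial S}c_e$.

An *overlay* is a tree on the vertex set $\mathcal V$ in which each tree edge $a$ is assigned a simple path $P_a$ of $\mathcal G$ joining its ends. Deleting $a$ splits the tree in two, and $S_a$ denotes a part with at most $N/2$ vertices. The next fact is due to Räcke [14]. We recall its derivation in the form we need.

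**Lemma 2.1.** If $\mathcal G$ is connected, there is a probability distribution on overlays such that
$$\mathbb E\sum_{a:\,e\in P_a}c(\partial S_a)\le C c_e\ln N\qquad\text{for every }e\in\mathcal E.$$

Proof. Every metric on $N$ points is dominated by a random tree metric on the same points whose expectation is at most $C\ln N$ times the original metric ([5], with the extra tree vertices removed by [6]). Apply this to the shortest-path metric of arbitrary link lengths $l_e>0$. Some dominating tree metric $d_T$ then satisfies $\sum_ec_ed_T(e)\le C\ln N\sum_ec_el_e$, where $d_T(e)$ is the distance between the ends of $e$. Taking shortest paths as the $P_a$, we get
$$\sum_el_e\sum_{a:\,e\in P_a}c(\partial S_a)\le\sum_ad_T(a)c(\partial S_a)=\sum_ec_ed_T(e)\le C\ln N\sum_ec_el_e .$$
There are finitely many overlays, so the minimax theorem gives the claim. □

### 2.2. Problem statement

The agents have to solve
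$$\min_{x\in\mathbb R^{Nm}}F(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i,\tag{1}$$
where $f_i:\mathbb R^m\to\mathbb R$ and $d_i\in\mathbb R^m$ are held by agent $i$.

**Assumption 2.2.** The graph $\mathcal G$ is connected.

**Assumption 2.3.** Every $f_i$ is $\omega$-strongly convex and has a $\theta$-Lipschitz gradient, with $\omega>0$ and $\kappa=\theta/\omega\ge2$.

These are the assumptions of [19]: take the worst of the local constants and enlarge $\theta$ if necessary. Problem (1) has a unique solution $x^*$.

A *measurement* is one evaluation of $\nabla f_i$. A *message* carries one vector of $\mathbb R^m$ over one link without delay, so a broadcast counts once on each incident link. Let $n_i(t)$ and $n_e(t)$ count these events up to time $t$. Positive budgets $\nu_i$ and $c_e$ are prescribed for their average frequencies. Define
$$\rho(j)=1+\sqrt{\frac{\kappa j}N},\qquad \Gamma=\min\Big\{\min_{i\in\mathcal V}\frac{\nu_i}{\sqrt\kappa},\ \min_{1\le|S|\le N/2}\frac{c(\partial S)}{\rho(|S|)}\Big\}.\tag{2}$$

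The lower bound concerns *span algorithms*, an asynchronous version of the model in [2, 15, 17]. Agent $i$ has a memory, which is a subspace of $\mathbb R^m$ and initially equals $\operatorname{span}\{d_i\}$. A measurement adds $\nabla f_i(u)$ for some $u$ in this memory. A message adds a vector of the sender's memory to that of the receiver. The estimate $x_i(t)$ lies in the memory of agent $i$. Event times and coefficients may be random and may depend on all data in the network.

An exponent $\gamma$ is *attainable* if there is a constant $M$, independent of $m$, with the following property. For every $m$, some span algorithm satisfies
$$\mathbb E\|x(t)-x^*\|^2\le Me^{-2\gamma t},\qquad\mathbb En_e(t)\le c_et+M,\qquad\mathbb En_i(t)\le\nu_it+M\tag{3}$$
for all $t,e,i$ and all problems that obey Assumption 2.3 and have $\|x^*\|\le1$. Let $\gamma^*$ be the supremum of the attainable exponents.

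## 3. DISTRIBUTED OPTIMIZATION ALGORITHM

Fix any $\beta\ge0$. With absolute constants $C_1,C_2$ chosen in the proofs, set
$$\begin{gathered}\sigma=\frac\theta N,\quad\omega'=\omega+\sigma,\quad\theta'=\theta+\sigma,\quad\kappa'=\frac{\theta'}{\omega'},\quad\alpha_0=\sqrt{\frac\omega{\omega'}},\\ \varepsilon=N^{-C_1},\quad T=\frac{C_2\alpha_0\ln^4N}\Gamma,\quad\gamma=\frac{\alpha_0}{4T}=\frac{\Gamma}{4C_2\ln^4N}.\end{gathered}$$
Direct computation gives
$$1<\kappa'\le N+1,\qquad\kappa'\le2\alpha_0^2\kappa,\qquad1\le\alpha_0\rho(1).\tag{4}$$

**Basic iteration.** The following recursion is used twice. It has parameters $\mu,L,\alpha,q_1,\dots,q_H$ and states $\zeta,w_0,\dots,w_H$, which start at a common point. The query point $p$ is the convex combination of the states defined by
$$\alpha(1-\alpha)(p-\zeta)+\frac{1-\alpha}2(p-w_0)+\frac1{2H}\sum_{k=1}^H(q_k-\alpha)(p-w_k)=0.\tag{5}$$
Given an estimate $g$ of the gradient at $p$, the update is
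$$\zeta^+=(1-\alpha)\zeta+\alpha p-\frac\alpha\mu g,\qquad w_0^+=p-\frac gL,\qquad w_k^+=\begin{cases}p&\text{with probability }q_k,\\ w_k&\text{otherwise.}\end{cases}\tag{6}$$

**Outer loop.** Time is divided into periods $[nT,(n+1)T)$. For each period the agents use a shared random seed to draw an independent overlay from Lemma 2.1. It is rooted at a centroid $o$, so every proper subtree has at most $N/2$ agents. A message on a tree edge $a$ is relayed along $P_a$.

To *balance* a vector $(u_1,\dots,u_N)$, the agents sum $u_i-d_i$ up the tree, and $o$ subtracts the total from $u_o$. The result is feasible for (1).

In period $0$ the estimate is $x(0)$, and the agents balance it to obtain $x^1=z^1$. In period $n\ge1$ the estimate is $x(t)=x^n$, and agent $i$ forms
$$y_i=\frac{x_i^n+\alpha_0z_i^n}{1+\alpha_0},\qquad h_i(u)=f_i(u)+\frac\sigma2\|u-y_i\|^2 .$$
The price loop described below produces a price $\hat p$, which is sent down the tree. The agents compute the responses $u_i(\hat p)$ defined next and balance them to obtain $x^{n+1}$. They then set
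$$s_i=\nabla f_i(x_i^{n+1})-\hat p,\qquad z_i^{n+1}=(1-\alpha_0)z_i^n+\alpha_0x_i^{n+1}-\frac{\alpha_0}\omega s_i.\tag{7}$$

**Gradient measurement.** To respond to a price $p$, agent $i$ applies the basic iteration to $u\mapsto h_i(u)-p^Tu$. It starts at $y_i$ and uses exact gradients, with $H=1$, $q_1=1$, $\mu=\omega'$, $L=\theta'$ and $\alpha=1/(2\sqrt{\kappa'})$. After a measurement at the query point $u$, another one is triggered if
$$\|\nabla h_i(u)-p\|>\frac{\varepsilon}{\kappa'}\|\nabla h_i(y_i)-p\|.\tag{8}$$
Otherwise the agent returns $u_i(p)=u$.

**Communication.** Hang an extra leaf below each agent of the tree. This leaf represents the agent's cost and needs no link. For a node $v$, let $S_v$ be the set of agents whose leaves belong to the subtree of $v$. Put
$$H=\lceil\log_4\kappa'\rceil,\qquad k(v)=\min\Big\{H,\Big\lfloor\log_4\frac N{|S_v|}\Big\rfloor\Big\},\qquad\pi_v=2^{-k(v)}.$$
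Then
$$|S_v|\le N\pi_v^2,\qquad \sqrt{\kappa'}\,\pi_v\le1+2\sqrt{\kappa'|S_v|/N}.\tag{9}$$
A node is a *head* if its level $k(v)$ exceeds that of its parent. Levels do not decrease down the tree, so heads of equal level have disjoint subtrees.

For each child $c$, the parent stores a reference value $b_c$ and the last reply $\hat G_c$. When queried at $p$, the leaf of agent $i$ computes $G_v=u_i(p)-d_i$. Any other queried node $v$ queries each child $c$ independently with probability $\pi_c/\pi_v$. Let $\xi_c$ be the indicator of this event. A queried child replies, which resets $\hat G_c$ to $G_c$, exactly when
$$\|G_c-\hat G_c\|>\delta,\qquad\delta=\beta e^{-\gamma nT}.\tag{10}$$
Node $v$ then computes
$$G_v=\sum_{c\text{ child of }v}\Big(b_c+\xi_c\frac{\pi_v}{\pi_c}(\hat G_c-b_c)\Big).\tag{11}$$

**Price loop.** The root sends $p^0=\nabla f_o(y_o)$ down the tree, and one upward sweep sets $b_c=\hat G_c=\sum_{i\in S_c}(u_i(p^0)-d_i)$. Starting from $p^0$, the root performs $J=\lceil4\alpha^{-1}\ln(1/\varepsilon)\rceil$ steps of the basic iteration, with $H=\lceil\log_4\kappa'\rceil$ and
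$$\mu=\frac N{\theta'},\quad L=\frac{400H^2N}{\omega'},\quad\alpha=\frac1{128H\sqrt{\kappa'}},\quad q_k=\frac{2^{-k}}B,\quad B=16H.\tag{12}$$
In each step, $g$ is the value $G_o$ of one query at $p$.

Whenever (6) resets $w_k$, the root also sends $p$ to all heads of level $k$. Each such head $v$ runs $B$ queries at $p$ on itself and sends the average to its parent as the new $b_v$. All queries use independent coins, and new reference values take effect in the next step. The output $\hat p$ is the final $\zeta$.

**Remark 3.1.** At run time an agent uses only its own data and messages from its neighbors. The overlay distribution is prepared in advance from the graph and the budgets. Unlike in [19], a message is governed by coins as well as by a threshold. The message bounds below come from the coins, and they hold for every $\beta\ge0$.

**Remark 3.2.** The gradient threshold in [19] contains the term $\alpha\beta_1\|\sum_ja_{ij}(x_i-x_j)\|$, in the notation of that paper and evaluated at the last samples. We avoid this term because it need not vanish at $x^*$.

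For example, take two agents with $a_{12}=1$, $d_1=1$, $d_2=-1$ and $f_i(u)=(u-d_i)^2/2$. Start from $x_i(0)=d_i+\eta$ with $0<\eta\le\alpha\beta_1/2$ and zero auxiliary states. The algorithm of [19] gives $x_i(t)=d_i+\eta(\cos t-\sin t)$, since the measurement error never reaches $2\alpha\beta_1$. Thus Theorem 3.4 of [19] needs a correction at this point.

The first lemma describes one step of the basic iteration.

**Lemma 3.3.** Let $\Phi$ be $\mu$-strongly convex with $L$-Lipschitz gradient, minimizer $p^*$ and minimum $0$. Suppose that $\alpha^2\le\mu/(4L)$ and $0<2\alpha\le q_k\le1$. Put
$$W=\frac\mu2\|\zeta-p^*\|^2+\frac12\Phi(w_0)+\frac1{2H}\sum_{k=1}^H\Phi(w_k),$$
$$D_k=\Phi(w_k)-\Phi(p)-\nabla\Phi(p)^T(w_k-p).$$
Then $\|p-p^*\|^2\le4HW/\mu$. Conditionally on the current states, and with $b=\mathbb Eg-\nabla\Phi(p)$,
$$\mathbb EW^+\le\Big(1-\frac{3\alpha}4\Big)W+\frac{\mathbb E\|g-\nabla\Phi(p)\|^2}{2L}+\frac{4\alpha H}\mu\|b\|^2-\frac1{4H}\sum_{k=1}^Hq_kD_k.\tag{13}$$

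Proof. Translate so that $p^*=0$, and write $\nabla=\nabla\Phi(p)$. By strong convexity, every state has squared norm at most $4HW/\mu$. The same holds for the convex combinations $p$ and $\bar\zeta=(1-\alpha)\zeta+\alpha p$.

Using convexity of $\|\cdot\|^2$ and $\nabla^Tp\ge\Phi(p)+\frac\mu2\|p\|^2$, we have
$$\frac\mu2\mathbb E\|\zeta^+\|^2\le(1-\alpha)\frac\mu2\|\zeta\|^2-\alpha\Phi(p)+\alpha(1-\alpha)\nabla^T(p-\zeta)-\alpha b^T\bar\zeta+\frac{\mathbb E\|g\|^2}{8L}.$$
Smoothness and convexity give
$$\mathbb E\Phi(w_0^+)\le(1-\alpha)\Phi(w_0)+\alpha\Phi(p)+(1-\alpha)\nabla^T(p-w_0)-\frac{\nabla^T\mathbb Eg}L+\frac{\mathbb E\|g\|^2}{2L}.$$
For $k\ge1$,
$$\mathbb E\Phi(w_k^+)=(1-\alpha)\Phi(w_k)+\alpha\Phi(p)+(q_k-\alpha)\big(\nabla^T(p-w_k)-D_k\big).$$
Add these relations with the weights $1$, $\frac12$ and $\frac1{2H}$. The terms in $\Phi(p)$ cancel, and the terms in $p-\zeta$ and $p-w_k$ cancel by (5). Furthermore,
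$$\tfrac38\mathbb E\|g\|^2-\tfrac12\nabla^T\mathbb Eg=\tfrac38\mathbb E\|g-\mathbb Eg\|^2-\tfrac18\|\mathbb Eg\|^2+\tfrac12b^T\mathbb Eg\le\tfrac12\mathbb E\|g-\nabla\|^2 .$$
Finally, $|b^T\bar\zeta|\le W/4+4H\|b\|^2/\mu$, $q_k-\alpha\ge q_k/2$ and $D_k\ge0$. This proves (13). □

Let $X_i(p)$ be the exact minimizer of $h_i(u)-p^Tu$. When (8) fails, strong convexity and smoothness of $h_i$ give
$$\|u_i(p)-X_i(p)\|\le\varepsilon\|y_i-X_i(p)\|.\tag{14}$$
By Lemma 3.3, after $j$ local steps the squared residual $\|\nabla h_i(u)-p\|^2$ is at most $4\kappa'^3e^{-3j/(8\sqrt{\kappa'})}$ times its initial value. Hence a response always takes $O(\sqrt{\kappa'}\ln N)$ measurements.

The second lemma shows that the sparse queries (11) suffice for the outer loop.

**Lemma 3.4.** Put $r=s+\sigma(x^{n+1}-y)$. If $C_1$ is large enough, then, conditionally on the overlay and on the states at the start of period $n\ge1$,
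$$\mathbb E\big[\sigma^{-2}\|r\|^2-\|x^{n+1}-y\|^2\big]\le N^C\delta^2.$$

Proof. Dividing all costs by $\theta$ rescales the prices and leaves the allocations unchanged, so assume $\theta=1$. Then $\sigma,\omega',\theta'\in[1/N,2]$. We write $K$ for any factor bounded by $N^C$ with $C$ independent of $C_1$.

Let $\Phi(p)=\sum_i(h_i^*(p)-p^Td_i)$, shifted to have minimum $0$, where $h_i^*$ is the convex conjugate. Each $h_i^*$ is $(1/\theta')$-strongly convex, and its gradient $X_i$ is $(1/\omega')$-Lipschitz. Since $2^H<2\sqrt{\kappa'}$, the parameters (12) satisfy the conditions of Lemma 3.3, and even $\alpha\le q_k/4$. Put
$$Y_v(p)=\sum_{i\in S_v}(X_i(p)-d_i),\qquad \bar x_i=X_i(p^*),\qquad R=\|y-\bar x\|.$$
Then $Y_o=\nabla\Phi$, and $\bar x$ is feasible.

*Step 1: The error of a query.* Fix one step of the price loop and condition on its past. Let $\bar G_v$ be the ideal version of (11), with the same coins and reference values, but with exact responses $X_i(p)$ and no suppressed replies. Induction from the leaves gives $\mathbb E\bar G_v=Y_v(p)$. The variances $\Sigma_v=\mathbb E\|\bar G_v-Y_v(p)\|^2$ vanish at the leaves. By independence, they satisfy
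$$\frac{\Sigma_v}{\pi_v}=\sum_{c\text{ child of }v}\Big[\Big(\frac1{\pi_c}-\frac1{\pi_v}\Big)\|Y_c(p)-b_c\|^2+\frac{\Sigma_c}{\pi_c}\Big].$$
The first term is zero unless $c$ is a head. Define
$$Z=\sum_{c\text{ head}}\frac{\|Y_c(p)-b_c\|^2}{\pi_c},$$
and let $\mathcal H_k$ be the set of heads of level $k$. Their subtrees are disjoint, so
$$\Sigma_o\le Z,\qquad\sum_{v\in\mathcal H_k}\frac{\Sigma_v}{\pi_v}\le Z.\tag{15}$$

A queried child satisfies $\|\hat G_c-G_c\|\le\delta$ after applying (10). The subtree of $v$ has at most $2|S_v|$ nodes. Another induction therefore gives, for all outcomes of the coins,
$$\|G_v-\bar G_v\|\le\pi_v\Delta_v,\qquad\Delta_v=2^H\sum_{i\in S_v}\big(\|u_i(p)-X_i(p)\|+2\delta\big).\tag{16}$$
Write $\Delta=\Delta_o$. Then $\sum_{v\in\mathcal H_k}\Delta_v\le\Delta$, and the quantities in (13) satisfy
$$\|b\|\le\Delta,\qquad\mathbb E\|g-\nabla\Phi(p)\|^2\le2Z+2\Delta^2.\tag{17}$$

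*Step 2: The Lyapunov function.* Measure the errors of the reference values by
$$Q_k=2^k\sum_{v\in\mathcal H_k}\|Y_v(w_k)-b_v\|^2 .$$
The map $Y_v$ is the gradient of a convex function and is $(|S_v|/\omega')$-Lipschitz. Thus $\|Y_v(p)-Y_v(w_k)\|^2$ is at most $2|S_v|/\omega'$ times the Bregman divergence of that function between $w_k$ and $p$. Over $v\in\mathcal H_k$ these divergences sum to at most $D_k$. By (9),
$$Z\le2\sum_kQ_k+\frac{4N}{\omega'}\sum_k2^{-k}D_k.\tag{18}$$

When $w_k$ is reset, each new reference value of level $k$ is an average of $B$ queries, whose ideal versions are independent. Hence (15) and (16) give
$$\mathbb EQ_k^+\le(1-q_k)Q_k+q_k\big(2Z/B+2\Delta^2\big).\tag{19}$$

Let $U=W+\frac4L\sum_kQ_k/q_k$. Combine (13), (17) and (19), using $B=16H$ and $(1-q_k)/q_k\le(1-\alpha)/q_k-3/4$. This yields
$$\begin{aligned}\mathbb EU^+\le{}&\Big(1-\frac{3\alpha}4\Big)U+\frac1L\Big(\frac32Z-3\sum_kQ_k\Big)-\frac1{64H^2}\sum_k2^{-k}D_k\\&+\Big(\frac{1+8H}L+\frac{4\alpha H}\mu\Big)\Delta^2 .\end{aligned}$$
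By (18) and (12), the second term is at most $\frac6{400H^2}\sum_k2^{-k}D_k$. Since $6/400<1/64$, the third term absorbs it.

By (14), $\|u_i(p)-X_i(p)\|\le\varepsilon(R+\|p-p^*\|/\omega')$. Lemma 3.3 then gives $\Delta^2\le K(\varepsilon^2R^2+\varepsilon^2U+\delta^2)$. For large $C_1$ we conclude that
$$\mathbb EU^+\le(1-\alpha/2)U+K(\varepsilon^2R^2+\delta^2).\tag{20}$$

*Step 3: The output.* We have $p^0=\nabla h_o(y_o)$ and $p^*=\nabla h_o(\bar x_o)$, so $\|p^0-p^*\|\le\theta'R$. Together with (14), this bounds the initial value of $U$ by $KR^2$. Since $(1-\alpha/2)^J\le\varepsilon^2$, iterating (20) gives
$$\mathbb E\|\hat p-p^*\|^2\le K(\varepsilon^2R^2+\delta^2).$$

Balancing multiplies the distance to a feasible point by at most $1+\sqrt N$. Therefore $\|x^{n+1}-\bar x\|\le K(\varepsilon R+\|\hat p-p^*\|)$. Also, $r_i=\nabla h_i(x_i^{n+1})-\hat p$, so
$$\|r\|\le\theta'\|x^{n+1}-\bar x\|+\sqrt N\|\hat p-p^*\|.$$
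Finally, $\|x^{n+1}-y\|^2\ge R^2/2-\|x^{n+1}-\bar x\|^2$. The expectation in the lemma is thus at most $K(\varepsilon^2R^2+\delta^2)-R^2/2$. It remains to take $C_1$ so large that $K\varepsilon^2\le1/2$. □

We can now prove the main result.

**Theorem 3.5.** Let Assumptions 2.2 and 2.3 hold, and let the positive budgets $c_e,\nu_i$ be arbitrary. For suitable absolute constants $C_1,C_2$, every $\beta\ge0$ and every $x(0)$, the algorithm has the following properties.

(a) The estimate $x(t)$ is feasible for $t\ge T$, and for all $t\ge0$
$$\mathbb E\|x(t)-x^*\|^2\le M_0\big(\|x(0)-x^*\|^2+\beta^2\big)e^{-2\gamma t},\qquad\gamma=\frac\Gamma{4C_2\ln^4N},$$
where $M_0$ depends only on $N$ and $\kappa$. Moreover, $e^{\gamma't}\|x(t)-x^*\|\to0$ almost surely for each $\gamma'<\gamma$.

(b) All links and agents satisfy $\mathbb En_e(t)\le c_e(t+T)$ and $\mathbb En_i(t)\le\nu_i(t+T)$.

(c) The events can be scheduled so that any two are separated by a deterministic positive time. In particular, there is no Zeno behavior.

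Proof. We treat the three claims in turn.

*Step 1: Exponential convergence.* All $x^n$ are feasible by construction. Let
$$V_n=F(x^n)-F(x^*)+\frac\omega2\|z^n-x^*\|^2 ,$$
and abbreviate $x'=x^{n+1}$. The blocks of the difference of two feasible points sum to zero. Hence, for every feasible $u$,
$$F(u)\ge F(x')+s^T(u-x')+\frac\omega2\|u-x'\|^2.\tag{21}$$
Expanding (7) and applying (21) with $u=x^*$, we obtain
$$\begin{aligned}\frac\omega2\|z^{n+1}-x^*\|^2\le{}&(1-\alpha_0)\frac\omega2\|z^n-x^*\|^2-\alpha_0\big(F(x')-F(x^*)\big)\\&+\alpha_0(1-\alpha_0)s^T(x'-z^n)+\frac{\alpha_0^2}{2\omega}\|s\|^2 .\end{aligned}$$
Add $F(x')-F(x^*)$ and apply (21) with $u=x^n$. Since $\alpha_0^2/\omega=1/\omega'$ and $1-\alpha_0^2=\sigma/\omega'$, the definition of $y$ gives
$$V_{n+1}\le(1-\alpha_0)V_n+\frac{2\sigma s^T(x'-y)+\|s\|^2}{2\omega'}=(1-\alpha_0)V_n+\frac{\|r\|^2-\sigma^2\|x'-y\|^2}{2\omega'}.$$
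By Lemma 3.4 and $2\gamma T=\alpha_0/2$,
$$\mathbb EV_{n+1}\le(1-\alpha_0)\mathbb EV_n+\sigma N^C\beta^2e^{-\alpha_0n/2}.$$
Summing the geometric series, we get
$$\mathbb EV_n\le e^{-\alpha_0(n-1)/2}\Big(V_1+\frac{\sigma N^C\beta^2}{1-e^{-\alpha_0/2}}\Big).$$

Feasibility gives $\frac\omega2\|x^n-x^*\|^2\le V_n$ and $V_1\le\theta(1+\sqrt N)^2\|x(0)-x^*\|^2$. This proves the mean-square bound. The almost sure statement follows because $\sum_ne^{2\gamma'nT}\|x^n-x^*\|^2$ has finite expectation.

*Step 2: The numbers of events.* In one step of the price loop, the query of the root reaches a node $v$ with probability $\pi_v$. For each $k$, the node lies in the subtree of at most one head of level $k$. The expected number of queries that reach it from this head is $q_kB\,2^k\pi_v=\pi_v$. So $v$ is queried at most $(H+1)\pi_v$ times on average, and each query puts at most two messages on the edge above $v$.

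Announcing a reset of level $k$ and returning the new reference value use this edge at most twice, and only if $k\ge k(v)$. This adds at most $2\sum_{k\ge k(v)}q_k\le\pi_v$ messages on average.

A period has $J=O(\sqrt{\kappa'}\ln^2N)$ such steps and $O(1)$ full sweeps. By (9), (4) and (2), the expected number of messages per period on a tree edge $a$, given the overlay, is at most
$$C\ln^3N\Big(1+\sqrt{\kappa'|S_a|/N}\Big)\le3C\alpha_0\rho(|S_a|)\ln^3N\le\frac{3C\alpha_0\ln^3N}\Gamma\,c(\partial S_a).$$
By Lemma 2.1, link $e$ therefore carries $O(\alpha_0c_e\ln^4N/\Gamma)$ messages per period on average.

For a leaf $v$, (9) and (4) give $\sqrt{\kappa'}\pi_v\le4$. An agent thus computes $O(\ln^3N)$ responses per period on average. Its expected number of measurements per period is $O(\sqrt{\kappa'}\ln^4N)$, which is $O(\alpha_0\nu_i\ln^4N/\Gamma)$ by (4) and (2).

For large $C_2$, the two counts are at most $c_eT$ and $\nu_iT$. This proves (b).

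*Step 3: Exclusion of Zeno behavior.* Given the overlay, list in order of execution all events that could occur in a period. In this list every coin succeeds, every reply is sent, and every response takes the maximal number of measurements. Its length is bounded by a number $A$ that depends only on $N$.

Reserve a slot of length $T/A$ for each listed event, and leave the slot empty if the event is not triggered. Events are then at least $T/A$ apart. The slot also identifies the role of each message and lets a parent recognize a suppressed reply. □

The next theorem shows that other triggering rules can gain only logarithmic factors.

**Theorem 3.6.** Under Assumptions 2.2 and 2.3, the best dimension-free exponent of span algorithms, defined by (3), satisfies
$$\frac\Gamma{4C_2\ln^4N}\le\gamma^*\le\Big(4+2\operatorname{arsinh}\sqrt{N/\kappa}\Big)\Gamma .$$
In particular, $\gamma^*=O(\Gamma\ln N)$, and $\gamma^*\le6\Gamma$ when $\kappa\ge N$.

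Proof. With $x(0)=0$, the algorithm above is a span algorithm. This gives the left inequality. For the right one, let $\bar\gamma$ be attainable.

*Step 1: A chain.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis, and let $E_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$. Split
$$\Lambda=\sum_{j<m}(\mathbf e_j-\mathbf e_{j+1})(\mathbf e_j-\mathbf e_{j+1})^T=\Lambda_{\rm odd}+\Lambda_{\rm even}$$
according to the parity of $j$. Both parts have spectrum in $[0,2]$. For $\vartheta>0$, define $v\in\mathbb R^m$ by
$$v_j=\frac{\cosh\big(\vartheta(m+\frac12-j)\big)}{\cosh\big(\vartheta(m-\frac12)\big)}.$$
Then
$$\big(\Lambda+4\sinh^2(\vartheta/2)I\big)v\in E_1,\qquad e^{-\vartheta(j-1)}\le v_j\le2e^{-\vartheta(j-1)}.\tag{22}$$
In particular, $\|v\|$ is bounded independently of $m$.

*Step 2: Messages across a cut.* Fix $S$ with $1\le|S|\le N/2$, and put $\ell=1/\omega-1/\theta$. Let $f_i(u)=\frac12u^TA_i^{-1}u$, where
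$$A_i=\frac I\theta+\frac\ell2\Lambda_{\rm odd}\quad(i\in S),\qquad A_i=\frac I\theta+\frac{\ell|S|}{2(N-|S|)}\Lambda_{\rm even}\quad(i\notin S).$$
These costs obey Assumption 2.3, and $\sum_iA_i=\frac N\theta I+\frac{\ell|S|}2\Lambda$. Choose $\vartheta$ by
$$\sinh^2(\vartheta/2)=\frac N{2|S|(\kappa-1)}\le\frac N{\kappa|S|}.$$
Let $d_1=\eta\sum_iA_iv$, which lies in $E_1$ by (22), and let the other $d_i$ be zero. The solution is $x_i^*=\eta A_iv$, with $\nabla f_i(x_i^*)=\eta v$. Some $\eta>0$ independent of $m$ ensures $\|x^*\|\le1$.

The gradients of agents in $S$ preserve $E_j$ for even $j$, and those of the other agents preserve $E_j$ for odd $j$. Suppose that $n\le m-3$ messages have crossed $\partial S$ by time $t$. By induction on $n$, the memories on one side lie in $E_{n+1}$ and those on the other side in $E_{n+2}$, with the even index belonging to $S$. Hence $\nabla f_i(x_i(t))\in E_{n+2}$, and
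$$\theta\|x_i(t)-x_i^*\|\ge\eta v_{n+3}\ge\eta e^{-\vartheta(n+2)}.$$

By (3), $\mathbb En\le c(\partial S)t+|\partial S|M$. Jensen's inequality now gives
$$Me^{-2\bar\gamma t}\ge\frac{\eta^2e^{-4\vartheta}}{\theta^2}\Big(e^{-2\vartheta(c(\partial S)t+|\partial S|M)}-e^{-2\vartheta(m-3)}\Big),$$
where the last term accounts for the event $n>m-3$. Letting first $m\to\infty$ and then $t\to\infty$, we obtain $\bar\gamma\le\vartheta c(\partial S)$.

For $\lambda=\sqrt{\kappa|S|/N}$ we have $\vartheta\le2\operatorname{arsinh}(1/\lambda)$ and $\lambda\operatorname{arsinh}(1/\lambda)\le1$. Therefore
$$\bar\gamma\le2\Big(1+\operatorname{arsinh}\sqrt{N/\kappa}\Big)\frac{c(\partial S)}{\rho(|S|)}.\tag{23}$$

*Step 3: Measurements of one agent.* Fix $i$. Let $f_i(u)=\frac\omega2u^T(I+\frac{\kappa-1}4\Lambda)u$, and let $f_j(u)=\frac\omega2\|u\|^2$ for $j\ne i$. Choose $\vartheta$ by
$$\sinh^2(\vartheta/2)=\frac N{(N-1)(\kappa-1)}\le\frac4\kappa .$$
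The points $x_i^*=\eta v$ and $x_j^*=\eta(I+\frac{\kappa-1}4\Lambda)v$ have equal gradients, and their sum lies in $E_1$ by (22). Take this sum as $d_1$, let the other resources be zero, and choose $\eta$ as before.

Only a measurement of agent $i$ can reach a new coordinate. After $n\le m-2$ of them, all memories lie in $E_{n+1}$, so $\|x_i(t)-x_i^*\|\ge\eta e^{-\vartheta(n+1)}$. The limiting argument of Step 2 gives $\bar\gamma\le\vartheta\nu_i\le4\nu_i/\sqrt\kappa$. Together with (23), this proves the theorem. □

## 4. EXAMPLES

Let $c_e=1$ on all links, and choose the $\nu_i$ so that the two terms of (2) are equal. In the long run, reducing the error by a constant factor then costs $O(\sqrt\kappa\ln^4N)$ measurements per agent. Up to powers of $\ln N$, it costs
$$\frac1\Gamma=\max_{1\le|S|\le N/2}\frac{1+\sqrt{\kappa|S|/N}}{|\partial S|}$$
messages per link. The table compares the order of this quantity with the round bound of [17]. For the grid we use $|\partial S|\ge\sqrt{|S|}$, which follows from [3].

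| Graph | Rounds $\sqrt{\kappa\chi}$ of [17] | Messages per link $1/\Gamma$ |
|---|---|---|
| Path or cycle | $N\sqrt\kappa$ | $\sqrt\kappa$ |
| $\sqrt N\times\sqrt N$ grid | $\sqrt{N\kappa}$ | $1+\sqrt{\kappa/N}$ |
| Bounded-degree expander | $\sqrt\kappa$ | $1+\sqrt{\kappa/N}$ |
| Complete graph | $\sqrt\kappa$ | $(1+\sqrt{\kappa/N})/N$ |

Routing alone does not explain the gain. Consider the grid with $\kappa\ge N$. Accelerated projected gradient descent, with exact sums along a spanning tree, uses order $N\sqrt\kappa$ messages for a constant reduction of the error. Variance reduction with each sampled agent routed to a server uses the same order, since a typical route has length of order $\sqrt N$. Theorem 3.5 needs $O(\sqrt{N\kappa}\ln^4N)$ messages. These comparisons are asymptotic in $N$, and the constants have not been optimized.

## 5. CONCLUSIONS

For smooth strongly convex resource allocation, the cut quantity $\Gamma$ gives the best dimension-free exponent of span algorithms under prescribed average event frequencies, up to a factor $O(\ln^5N)$. A single randomized event-triggered algorithm achieves this for all link and measurement budgets at once. The result assumes delay-free links and a graph known at the design stage. It remains open whether the logarithmic gap can be closed, and whether the same exponent is possible when $1/c_e$ is a minimum rather than an average inter-event time.
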